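# The minimax risk of regression on Besov balls for each marginal measure, and a universal piecewise polynomial estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with bounded responses on $[0,1)^d$. The marginal measure $\mu$ of the inputs is arbitrary, the error is measured in $L_2(\mu)$, and the prior is a ball of bounded functions in the Besov space $B^s_p(L_p)$, $1\le p\le\infty$. When $s-d/p$ is positive and not an integer, we determine the minimax risk for every $\mu$ and every sample size $m$, up to constants independent of both. The formula involves only the masses of separated cubes. We also construct a piecewise polynomial estimator that knows neither $\mu$ nor the prior, apart from an upper bound on $s$. With probability at least $1-m^{-\beta}$, for any $\beta>0$, it attains this risk up to a constant factor and an additive term $(\log m)^a/m$. For all other $s\ne d/p$, it does so with an additional factor $\log m$.

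**Key words:** regression, arbitrary marginal measure, minimax risk, Besov spaces, adaptive partitioning, estimates in probability.

## 1 Introduction

We ask how accurately a smooth function can be learned when the inputs follow one particular but arbitrary measure, and whether this accuracy can be reached without knowing the measure. Let $X=[0,1)^d$ and let $\rho$ be a probability measure on $X\times[-1,1]$. We write $\mu$ for its marginal on $X$, $f_\rho(x)=\mathbb E(y\mid x)$ for its regression function, and $\|\cdot\|$ for the norm of $L_2(\mu)$. The data $\mathbf z$ consist of $m\ge3$ independent draws from $\rho$.

Fix a polynomial degree $K\ge0$. For $1\le p\le\infty$ and $0<s<K+1$, the space $B^s_p(L_p)$ is normed by
$$\|f\|_{s,p}:=\|f\|_{L_p(\mathbb R^d)}+\big\|\big(2^{js}\omega_{K+1}(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_p},$$
where $\omega_{K+1}$ is the modulus of smoothness. Our priors are the balls
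$$\mathcal U:=\{f\in C(\mathbb R^d):\ \|f\|_\infty\le1,\ \|f\|_{s,p}\le A\},\qquad A>0 .$$
Throughout, we put $\kappa:=s-d/p$. The benchmark is the minimax risk of the individual measure $\mu$,
$$\mathcal R_m(\mu):=\inf_{\hat f}\ \sup_\rho\ \mathbb E\|\hat f-f_\rho\|^2. \tag{1.1}$$
The supremum is over all $\rho$ with marginal $\mu$ whose regression function lies in the $L_2(\mu)$-closure of $\mathcal U$. The estimator in (1.1) may depend on $\mu,s,p,A$. When $\kappa<0$, the closure generally contains discontinuous functions.

Binev, Cohen, Dahmen, DeVore and Temlyakov [5] designed a universal piecewise constant estimator on adaptive dyadic partitions. The sequel [4] treats piecewise polynomials. It shows that truncated least squares can fail in probability, and it recovers the expected rates, up to a logarithm, under a regularity condition on $\mu$. In both papers the priors are approximation classes of the scheme itself. This leaves open whether some other approximation method would learn the same smooth function faster for the measure at hand. Section 2 of [4] raises the question of the best method and observes that it has no general answer without information on $\rho$.

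We answer this question for the priors $\mathcal U$.

* If $\kappa>0$ is not an integer, Theorem 2.1 gives $\mathcal R_m(\mu)$ explicitly, up to constants independent of $\mu$ and $m$.
* In the same range, Theorem 2.4 shows that one estimator attains $\mathcal R_m(\mu)$ with high probability for every $\mu$, up to a constant factor and an additive term $(\log m)^a/m$.
* For the remaining $\kappa\neq0$, the same estimator does so with an additional factor $\log m$.

No density, doubling, dimension or depth condition is imposed on $\mu$. Ordinary dyadic partitions cannot deliver the sharp approximation result behind these theorems (Remark 5.2).

Most results on adaptation to the marginal concern the worst case over a class of measures, such as those carried by manifolds or by sets of given box dimension [19, 22]. For a fixed measure, the minimax risk is tied to metric entropy in $L_2(\mu)$ [9, 26], and for ellipsoids to a variational trace formula [23]. These results leave the dependence on $\mu$ implicit. Explicit results exist in one dimension under conditions on the design [1, 16, 24]. Distribution-free deviation bounds for linear spaces are given in [21].

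In approximation theory, the cube weights that we use go back to Birman and Solomyak [7]. Kesseböhmer and Niemann [18] related the decay exponents of Kolmogorov widths in $L_q(\mu)$ to the multifractal spectrum of $\mu$. Two-sided counts by disjoint cubes are known for eigenvalues of Schrödinger operators [17]. To our knowledge, neither the formula for (1.1) nor the optimality of a single estimator measure by measure was known.

Several of our tools are borrowed. The greedy choice of centres resembles that of Mettu and Plaxton [20], and the cells resemble approximate Voronoi diagrams [2]. Dyadic rings come from [8], occupancy trees from [6], and pruning from CART [12]. The logarithm in (2.2) is the one found for $\ell_p$ balls in [13]. In §4.3 we use Donoho's principle [11] that a function which is hard to approximate generates a large hypercube in its class. Here no orthogonal basis is available to implement it.

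We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d,K,s,p,A$, and on $\beta$ in estimates in probability. Constants never depend on $\mu$ or $m$.

## 2 The risk of a given measure and a universal algorithm

### 2.1 A formula for the minimax risk

Let $\mathcal D$ be the collection of half-open dyadic cubes in $X$. A cube $I$ has centre $c_I$, level $j(I)$ and side $\ell(I)=2^{-j(I)}$. Its concentric dilate by a factor $t$ is $tI$. Distances are taken in the maximum norm. A finite family of cubes is *separated* if the cubes $3I$ are pairwise disjoint.

For $\kappa>0$ define
$$w(I):=\ell(I)^\kappa\mu(I)^{1/2},\qquad w_n:=\sup_{\#\mathcal A=n}\ \min_{I\in\mathcal A}w(I). \tag{2.1}$$
Here and in (2.3), $\mathcal A$ ranges over separated families in $\mathcal D$. Put
$$\Phi_m(\mu):=\sup_{1\le k\le n}\min\Big\{\frac km\log\frac{en}k,\ k^{1-2/p}w_n^2\Big\},\qquad 1\le p\le2, \tag{2.2}$$
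$$\Phi_m(\mu):=\sup_{\mathcal A}\ \sup_{\|a\|_{\ell_p}\le1}\ \sum_{I\in\mathcal A}\min\Big\{\frac1m,\ a_I^2w(I)^2\Big\},\qquad 2<p\le\infty. \tag{2.3}$$
Since $w(X)=1$, we always have $\Phi_m\ge1/m$.

**Theorem 2.1.** *Suppose that $\kappa>0$ is not an integer. Then, for every probability measure $\mu$ on $X$ and every $m\ge3$,*
$$\Phi_m(\mu)\lesssim\mathcal R_m(\mu)\lesssim\Phi_m(\mu).$$
*The lower estimate also holds when $\kappa$ is a positive integer.*

The following consequences are proved in §5.

**Corollary 2.2.** *Suppose that $\kappa>0$ is not an integer.*

*(a) For Hölder priors, that is $p=\infty$,*
$$\mathcal R_m(\mu)\asymp\min_{n\ge1}\Big\{\frac nm+\inf_{\#Z\le n}\int\operatorname{dist}(x,Z)^{2s}\,d\mu(x)\Big\}.$$

*(b) If $w_n\asymp n^{-\alpha}$, then $\mathcal R_m(\mu)\asymp m^{-1+1/(2\alpha+2/p)}$.*

*(c) Suppose that $\mu$ divides the mass of every dyadic cube among its children in fixed positive proportions $\pi_1,\dots,\pi_{2^d}$. Then (b) applies with $\alpha=1/(2q)$, where $\sum_i(4^{-\kappa}\pi_i)^q=1$.*

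*In (b) and (c), the constants also depend on those in the hypothesis and on the $\pi_i$, respectively.*

The infimum in (a) is the quantization error of order $2s$ [14]. In (c), equal proportions give the classical rate $m^{-2s/(2s+d)}$. All other proportions give a strictly faster rate, although the support is the whole cube.

### 2.2 Adaptive partitioning

We start from an integer $J\ge1$ and a collection of cubes of level less than $J$, which we call *heavy*.

**Centres.** Scan the heavy cubes by increasing side length. Keep a cube if its triple misses the triples of the cubes already kept. The kept cubes are separated. Let $Z$ consist of their centres and the centre of $X$. Every heavy $I$ satisfies $\operatorname{dist}(c_I,Z)\le3\ell(I)$.

**Whitney cubes.** The cubes with $j(I)<J$ and $\operatorname{dist}(c_I,Z)\le10\ell(I)$ form a tree, which contains $X$ and all heavy cubes. Let $\mathcal W$ be the set of its outer leaves, that is, the cubes outside the tree whose parent is in it. This is a partition of $X$ containing no heavy cube, and
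$$\operatorname{dist}(c_W,Z)\le21\ell(W),\qquad W\in\mathcal W. \tag{2.4}$$

**Cells.** Choose nested sets $Z_0\subset Z_1\subset\dots\subset Z$, where $Z_j$ is a maximal subset with mutual distances at least $2^{-j}$. Let $i(z)$ be the first $j$ with $z\in Z_j$. Assign to $W\in\mathcal W$ a point $z_W\in Z_{j(W)}$ nearest to $c_W$. Then
$$|c_W-z_W|\le22\ell(W),\qquad i(z_W)\le j(W). \tag{2.5}$$
Let $V_z$ be the union of the cubes assigned to $z$; empty cells are discarded. It lies in the cube $Q_z$ with centre $z$ and radius $23\cdot2^{-i(z)}$. By (2.5), each $z$ receives a bounded number of cubes of each level.

We write $I_l(z)$ for the cube of level $l$ that contains $z$.

**Lemma 2.3.** *The partition $\mathcal W$ is a union of a bounded number of separated families. Moreover, for $\varepsilon>0$ and nonnegative $(e_I)\in\ell_p$, the numbers*
$$e_W^*:=\sum_{l\ge i(z_W)}2^{-\varepsilon|l-j(W)|}\,e_{I_l(z_W)},\qquad W\in\mathcal W, \tag{2.6}$$
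*satisfy $\|e^*\|_{\ell_p}\le C(d,\varepsilon)\|e\|_{\ell_p}$.*

*Proof.* Suppose that $3W$ meets $3W'$ and $\ell(W')<\ell(W)$. Then $j(W)<J$, so by (2.4)
$$10\ell(W)<\operatorname{dist}(c_W,Z)\le\tfrac32\ell(W)+\tfrac{45}2\ell(W').$$
This forces $\ell(W')=\ell(W)/2$. Each triple therefore meets a bounded number of others, and a greedy colouring gives the first assertion.

For the second, fix $t\in\mathbb Z$ and consider the $W$ for which $l:=j(W)+t\ge i(z_W)$. A cube of level $l$ contains at most one point of $Z_l$. Hence $I_l(z_W)$ determines both $z_W$ and $j(W)$, and the map $W\mapsto I_l(z_W)$ has bounded multiplicity. The terms of (2.6) with this $t$ thus have $\ell_p$ norm at most $C2^{-\varepsilon|t|}\|e\|_{\ell_p}$. Sum over $t$. □

### 2.3 The learning algorithm

We use two families of partitions. In both, every cell has an *attached cube* that contains it.

**First family.** Given $J$, weights $v(I)\ge0$ and a threshold $\tau$, call $I$ heavy if $j(I)<J$ and $v(I)\ge\tau$. Construct the cells $V_z$ as above. Each $V_z$ is the root of a tree, defined as follows.

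Rank the Whitney cubes of $V_z$ by decreasing $v$. For $b=0,1,\dots$, split the *tail* of ranks $[2^b,\infty)$ into the *block* $[2^b,2^{b+1})$ and the next tail. Bisect each block repeatedly until single Whitney cubes remain, ignoring empty parts. Below a Whitney cube, continue by dyadic subdivision down to level $J$.

The first family consists of all partitions obtained by pruning this forest. A union of several Whitney cubes of $V_z$ is attached to $Q_z$. A Whitney cube, or a dyadic subcube of one, is attached to itself. There are at most $C^k$ partitions with $k$ cells.

**Second family.** Let $\Xi\subset X$ have at most $m$ points. For $Q\in\mathcal D$, put $\langle Q\rangle:=Q\cap\Xi$ if this set has at most one point. Otherwise let $\langle Q\rangle$ be the smallest dyadic cube containing $Q\cap\Xi$. The nonempty sets $\langle Q\rangle$ form a tree with fewer than $2m$ nodes.

Start from its root. A node $Q$ may be replaced either by its children, or by a descendant $Q'$ together with the ring $Q\setminus Q'$. Rings are not divided further. The resulting collections form the second family. Both $Q$ and $Q\setminus Q'$ are attached to $Q$. There are at most $m^{Ck}$ collections with $k$ cells. They need not cover $X$.

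**Local fits.** For a collection $\Lambda$ and $B\ge1$, let $\mathcal S(\Lambda,B)$ be the following set of functions. On each cell, the function is a polynomial of degree at most $K$ whose Lebesgue mean square over the attached cube is at most $B^2$. For a one-point cell, it is a constant of modulus at most $B$. Off the cells it is zero. These functions are bounded by $C(d,K)B$.

**Algorithm.** Take three disjoint parts of the sample, each of size $\lfloor m/3\rfloor$. Let $\hat\mu$ and $\Xi$ be the empirical measure and the set of inputs of the first part.

1. For every multiple $\gamma$ of $1/\log m$ in $[(\log m)^{-1/2},K+2]$ and every power of two $\tau\in[m^{-1/2},m]$, form the first family with
$$J=\lceil\gamma^{-1}\log_2m\rceil,\qquad v(I)=\ell(I)^\gamma\Big(\hat\mu(I)+\frac{\log m}m\Big)^{1/2}. \tag{2.7}$$
Also form the second family from $\Xi$.
2. For each family and each power of two $B\in[1,m]$, minimize over $\Lambda$ and $g\in\mathcal S(\Lambda,B)$ the empirical risk on the second part plus a penalty. The penalty is $c_1B^2\#\Lambda/m$ for the first family and $c_1B^2\#\Lambda\log m/m$ for the second, where $c_1=c_1(d,K)$ is sufficiently large.
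3. Truncate all minimizers to $[-1,1]$. Let $f_{\mathbf z}$ be the one with least empirical risk on the third part.

The criteria in step 2 are additive over cells, so they are minimized by bottom-up recursion. In (2.7), all but $m^{o(1)}$ heavy cubes contain a sample point, and the recursion need only split cells that contain data. For fixed $d$ and $K$, the algorithm therefore requires polynomially many least squares fits, each of fixed dimension and with one quadratic constraint.

**Theorem 2.4.** *Let $1\le p\le\infty$, $0<s<K+1$, $\kappa\ne0$, and $A,\beta>0$. Let $\rho$ have an arbitrary marginal $\mu$, with $f_\rho$ in the $L_2(\mu)$-closure of $\mathcal U$. Then, with probability at least $1-m^{-\beta}$,*
$$\|f_{\mathbf z}-f_\rho\|^2\lesssim\begin{cases}\mathcal R_m(\mu)+(\log m)^a/m,&\kappa>0\text{ not an integer},\\ \big(\mathcal R_m(\mu)+(\log m)^a/m\big)\log m,&\kappa\text{ a positive integer},\\ \mathcal R_m(\mu)\log m,&\kappa<0,\end{cases}$$
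*where $a=\max\{1,d/(2\kappa)\}$ in the first two cases.*

The counterexample in [4] relies on polynomials that are very large on their cell. Our constraint excludes them. We shall see that for the priors $\mathcal U$ it costs nothing, whatever the measure.

## 3 Lower estimates

### 3.1 A multiscale description of the prior

We recall two standard facts about Besov spaces (compare [10]). In this subsection, $I$ ranges over all dyadic cubes of $\mathbb R^d$ of side at most one. Put
$$[h]_I:=\max_{|\alpha|\le K+1}\ell(I)^{|\alpha|}\|\partial^\alpha h\|_{L_\infty(3I)}.$$

The first fact is that, for smooth $g_j$,
$$\Big\|\sum_{j\ge0}g_j\Big\|_{s,p}\lesssim\big\|\big(\ell(I)^{-\kappa}[g_{j(I)}]_I\big)_I\big\|_{\ell_p}. \tag{3.1}$$
Indeed, let $b_j$ be the $\ell_p$ norm of the entries of level $j$. Then $\|g_j\|_{L_p}\lesssim2^{-js}b_j$ and
$$\omega_{K+1}(g_j,t)_p\lesssim\min\{1,(2^jt)^{K+1}\}2^{-js}b_j.$$
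The discrete Hardy inequality gives (3.1).

For the second, fix a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,K$. Let $S_jf$ be the convolution of $f$ with this kernel at scale $2^{-j}$. Set $f_0=S_0f$ and $f_j=S_jf-S_{j-1}f$. For $f\in\mathcal U$, we have $S_jf\to f$ locally uniformly, and $\|\partial^\alpha S_jf\|_\infty\lesssim2^{j|\alpha|}$ for $|\alpha|\le K+1$.

Let $e_I$ be the least number such that, on $50I$ and with $j=j(I)$,
$$\begin{aligned}|\partial^\alpha f_j|&\le\ell(I)^{\kappa-|\alpha|}e_I&&(|\alpha|\le K+1),\\ |\partial^\alpha S_jf|&\le\ell(I)^{\kappa-K-1}e_I&&(|\alpha|=K+1),\\ |f-S_jf|&\le\ell(I)^\kappa e_I&&(\text{required only if }\kappa>0).\end{aligned} \tag{3.2}$$
Then
$$\|e\|_{\ell_p}\lesssim1. \tag{3.3}$$
To see this, note that for $j\ge1$ the kernels in the first two lines annihilate polynomials of degree $K$. These lines therefore hold with $e_I\lesssim\ell(I)^{-s}\inf_P\|f-P\|_{L_p(CI)}$, and Whitney's inequality bounds the $\ell_p$ norm of these numbers by $C\|f\|_{s,p}$. Level zero is controlled by $\|f\|_{L_p}$. The third line follows from the first by summing $f-S_jf=\sum_{l>j}f_l$, which produces the summable factors $2^{-(l-j)\kappa}$.

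Let $P_I$ be the Taylor polynomial of degree $K$ of $S_{j(I)}f$ at $c_I$. Then
$$\|P_I\|_{L_\infty(3I)}\lesssim1,\qquad[S_{j(I)}f-P_I]_I\lesssim\ell(I)^\kappa e_I. \tag{3.4}$$
If $\kappa>0$, it follows that, for $I\in\mathcal D$,
$$\|f-P_I\|_{L_2(I,\mu)}\lesssim w(I)e_I. \tag{3.5}$$

Finally, let $\varphi_I$ be translates and dilates of one smooth function, with $0\le\varphi_I\le1$, equal to one on $I$ and supported in $2I$.

### 3.2 Testing on separated cubes

**Lemma 3.1.** *Let $\Omega_1,\dots,\Omega_k$ be disjoint measurable sets. For each $b$, let $\mathcal G_b$ be a set of $q_b\ge2$ continuous functions supported in $\Omega_b$. Suppose that their $L_2(\mu)$ norms are at most $\theta_b$, that their mutual distances are at least $\theta_b$, and that $m\theta_b^2\le2\log q_b$. If every sum $g=g_1+\dots+g_k$ with $g_b\in\mathcal G_b$ satisfies $\|g\|_\infty+\|g\|_{s,p}\lesssim1$, then*
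$$\mathcal R_m(\mu)\gtrsim\sum_b\theta_b^2.$$

*Proof.* For a small constant $c>0$, all the functions $cg$ belong to $\mathcal U$ and are bounded by $1/2$. Choose the $g_b$ independently and uniformly, and let $y=\pm1$ have conditional mean $cg(x)$.

Condition on all components except the $b$-th. The Kullback–Leibler divergence between any two of the remaining laws of the sample is at most
$$\tfrac43mc^2(2\theta_b)^2\le11c^2\log q_b.$$
For small $c$, Fano's inequality, or Pinsker's when $q_b=2$, shows that every test for $g_b$ errs with probability at least $1/4$ [25, Chapter 2].

Given an estimator, test by taking the element of $c\mathcal G_b$ nearest to it in $L_2(\Omega_b,\mu)$. A wrong decision implies a squared error of at least $c^2\theta_b^2/4$ on $\Omega_b$. Sum over $b$. □

Taking $\mathcal G_1=\{\pm m^{-1/2}\varphi_X\}$ shows that $\mathcal R_m(\mu)\gtrsim1/m$ for all $s$ and $p$.

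*Proof of the lower estimate in Theorem 2.1.* Let $\kappa>0$. By (3.1), a sum $\sum a_I\ell(I)^\kappa\varphi_I$ over a separated family has Besov norm and supremum norm at most $C\|a\|_{\ell_p}$. Also $\|\varphi_I\|\ge\mu(I)^{1/2}$. Hence $\theta\varphi_I/\|\varphi_I\|$ corresponds to a coefficient $a_I\le\theta/w(I)$.

For $p>2$, take $\mathcal A$ and $a$ as in (2.3), and put $\theta_I=\min\{m^{-1/2},|a_I|w(I)\}$. Apply Lemma 3.1 to the pairs $\pm\theta_I\varphi_I/\|\varphi_I\|$ with $\theta_I>0$.

For $p\le2$, fix $k\le n$ with $w_n>0$. Take $n$ separated cubes of weight at least $w_n/2$, and form $k$ disjoint groups of $q=\lfloor n/k\rfloor$ cubes. For each group use the $2q$ functions $\pm\theta\varphi_I/\|\varphi_I\|$, where
$$\theta^2=\min\{m^{-1}\log(2q),\ k^{-2/p}w_n^2\}.$$
A sum has $k$ nonzero coefficients, each at most $2k^{-1/p}$ in modulus. Thus $\mathcal R_m\gtrsim k\theta^2$. It remains to note that $\log(2q)\gtrsim\log(en/k)$. □

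For $\kappa<0$, we shall need test functions cut out of a given $f$.

**Lemma 3.2.** *Let $f\in\mathcal U$ and let $\mathcal A\subset\mathcal D$ be separated. Suppose that the polynomials $T_I$, $I\in\mathcal A$, satisfy*
$$\|T_I\|_{L_\infty(3I)}\lesssim1,\qquad\big\|\big(\ell(I)^{-\kappa}[S_{j(I)}f-T_I]_I\big)_{I\in\mathcal A}\big\|_{\ell_p}\lesssim1.$$
*Then*
$$\sum_{I\in\mathcal A}\min\{m^{-1},\|f-T_I\|^2_{L_2(I,\mu)}\}\lesssim\mathcal R_m(\mu).$$

*Proof.* For $|t_I|\le1$, the function $g=\sum_It_I\varphi_I(f-T_I)$ is continuous and bounded by a constant. It equals $\sum_jg_j$, where
$$g_j=f_j\sum_{j(I)<j}t_I\varphi_I+\sum_{j(I)=j}t_I\varphi_I(S_jf-T_I).$$
The supports of the $\varphi_I$ are disjoint. The derivatives of order $\alpha$ of the multiplier of $f_j$ are therefore $O(2^{j|\alpha|})$. Leibniz' rule, (3.1), (3.3) and the hypothesis now give $\|g\|_{s,p}\lesssim1$.

Apply Lemma 3.1 to the pairs $\pm t_I\varphi_I(f-T_I)$ of nonzero norm. Here $t_I\in[0,1]$ is the largest value for which the norm is at most $m^{-1/2}$. □

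## 4 Optimal estimates in probability

### 4.1 Penalized least squares with bounded functions

The statistical step is standard.

**Lemma 4.1.** *Let $\mathcal S_\Lambda$ be finitely many fixed classes of functions bounded by $B\ge1$, each contained in a linear space of dimension $D_\Lambda\ge1$. Suppose that $\sum_\Lambda e^{-x_\Lambda}\le1$. Let $\hat g$ minimize the empirical risk on $n$ observations plus a penalty satisfying*
$$\operatorname{pen}(\Lambda)\ge c_0B^2(D_\Lambda+x_\Lambda)/n,$$
*where $c_0$ is a suitable absolute constant. Then, for $u>0$, with probability at least $1-2e^{-u}$,*
$$\|\hat g-f_\rho\|^2\le4\inf_{\Lambda,\,g\in\mathcal S_\Lambda}\big\{\|g-f_\rho\|^2+\operatorname{pen}(\Lambda)\big\}+4c_0B^2u/n.$$

*Proof.* Put $h_g=(y-g)^2-(y-f_\rho)^2$. Then
$$|h_g|\le8B^2,\qquad\mathbb Eh_g=\|g-f_\rho\|^2,\qquad\mathbb Eh_g^2\le16B^2\,\mathbb Eh_g.$$
The differences $g-f_\rho$ lie in a space of dimension at most $D_\Lambda+1$. By contraction, the Rademacher average of $\{h_g:g\in\mathcal S_\Lambda,\ \|g-f_\rho\|\le t\}$ is at most $CBt\sqrt{D_\Lambda/n}$.

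With these bounds, [3, Theorem 3.3] gives the following. With probability at least $1-2e^{-x}$, the empirical means of all $h_g$, $g\in\mathcal S_\Lambda$, satisfy
$$\tfrac12\mathbb Eh_g-\Delta\le\mathbb E_nh_g\le2\,\mathbb Eh_g+\Delta,\qquad\Delta=c_0B^2(D_\Lambda+x)/n.$$
Take $x=x_\Lambda+u$ and a union bound over $\Lambda$. Apply the left inequality to $\hat g$, use its minimality, and apply the right inequality to the competitor. □

By the counts in §2.3, we may take $x_\Lambda=C\#\Lambda$ for the first family and $x_\Lambda=C\#\Lambda\log m$ for the second. This fixes $c_1$.

Applied to one-element classes, the lemma also shows that step 3 loses only a constant factor and a term $O(\log m/m)$, with the required probability. It is thus enough to find one good candidate in step 2.

We choose $f\in\mathcal U$ with $\|f-f_\rho\|^2\le1/m$ and approximate $f$. In proving Theorem 2.4 we may assume that $m$ is large, because $\|f_{\mathbf z}-f_\rho\|\le2$ and $\mathcal R_m\gtrsim1/m$.

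### 4.2 The case $s>d/p$

Let $C_0\ge1$ be a constant and let $\delta\ge0$. We assume that $J\le C_0\log m$, that $2^{-J\kappa}\le C_0/m$, that $v(I)<m^{-1/2}$ on level $J$, and that
$$C_0^{-1}w(I)\le v(I)\le C_0\max\{w(I),\ell(I)^\kappa\sqrt\delta\},\qquad j(I)\le J. \tag{4.1}$$
Set
$$N:=3m\Phi_m(\mu)+(m\delta)^{d/(2\kappa)},\qquad\eta:=N^{1/p}m^{-1/2}. \tag{4.2}$$

**Proposition 4.2.** *Under these assumptions, let $C_0\eta\le\tau\le2C_0\eta$. There is a constant $B$ such that, for every $f\in\mathcal U$, the first family contains a partition $\Lambda$ and a function $g\in\mathcal S(\Lambda,B)$ with*
$$\|f-g\|^2\lesssim N/m,\qquad\#\Lambda\lesssim\begin{cases}N,&\kappa\text{ not an integer},\\N\log m,&\kappa\text{ an integer}.\end{cases}$$
*The constants may also depend on $C_0$.*

We first derive the theorems, and prove the proposition afterwards.

*Proof of the upper estimate in Theorem 2.1.* Since $\mu$ is known, take $v=w$, $\delta=0$ and $J=\lceil\kappa^{-1}\log_2m\rceil$. Apply Lemma 4.1 to the resulting family and integrate over $u$. The expected squared error is $O(N/m)=O(\Phi_m)$. □

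*Proof of Theorem 2.4 for $\kappa>0$.* Choose $\gamma$ in the grid with $|\gamma-\kappa|\le1/\log m$. Then $J\lesssim\log m$, and $\ell(I)^\gamma\asymp\ell(I)^\kappa$ up to level $J$. On level $J$ we have $v(I)\le\sqrt2/m$.

There are at most $m^C$ cubes up to that level. Bernstein's inequality and a union bound show that, with probability at least $1-m^{-\beta-1}$, all of them satisfy
$$\hat\mu(I)+\delta\asymp\mu(I)+\delta,\qquad\delta:=\frac{\log m}m.$$
This gives (4.1).

Since $\Phi_m\lesssim\mathcal R_m\le1$, suitable values of $\tau$ and $B$ occur in the grids. Conditionally on the first part of the sample, Proposition 4.2 and Lemma 4.1 yield a candidate with squared error $O((N+\log m)/m)$. For integer $\kappa$ the bound is $O(N\log m/m)$. Now use (4.2) and $\Phi_m\lesssim\mathcal R_m$. □

*Proof of Proposition 4.2.* Put $1/r:=|1/p-1/2|$. We proceed in five steps.

**1. Counting cubes.** Let $\mathcal A$ be separated. For $p\le2$ we claim that
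$$\#\{I\in\mathcal A:\ w(I)\ge\eta L^{-1/r}\}<2Ne^L,\qquad1\le L\le N. \tag{4.3}$$
Otherwise, call this cardinality $n$ and take $k=\lceil N/L\rceil\le2N/L$ in (2.2). The first term there is at least $N/m$. The second is at least $2^{1-2/p}N/m\ge N/(2m)$. This contradicts $N\ge3m\Phi_m$.

For $p>2$ we claim that
$$\sum_{I\in\mathcal A}\psi_I\le N,\qquad\psi_I:=\min\{1,(w(I)/\eta)^r\}. \tag{4.4}$$
Otherwise, pass to a subfamily whose sum lies in $(N,2N]$, and take $a_I=(\psi_I/2N)^{1/p}$ in (2.3), with $a_I=1$ if $p=\infty$. Since $w(I)\ge\eta\psi_I^{1/r}$, we have $a_I^2w(I)^2\ge\psi_I/(2m)$. This gives the same contradiction.

By (4.1), a heavy cube satisfies $w(I)\ge\eta$ or $\ell(I)^\kappa\sqrt\delta\ge m^{-1/2}$. A separated family has $O(N)$ cubes of the first kind, by (4.3) or (4.4). By volume, it has at most $(m\delta)^{d/(2\kappa)}$ of the second kind. Also, every Whitney cube has $v(W)<\tau$. Hence
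$$\#Z\lesssim N,\qquad w(W)\lesssim\eta\quad(W\in\mathcal W). \tag{4.5}$$

**2. One polynomial for each cell $V_z$.** Until step 5, assume that $\kappa$ is not an integer. Put $k=\lfloor\kappa\rfloor\le K$ and $\varepsilon=\min\{\kappa-k,k+1-\kappa\}>0$. Write $\mathsf T_z^kh$ for the Taylor polynomial of degree $k$ of $h$ at $z$. With $i=i(z)$, define
$$T_z:=\mathsf T_z^K(S_if)+\sum_{l>i}\mathsf T_z^kf_l.$$
By (3.2), the term with index $l$ is $O(2^{-l\kappa}2^{(l-i)k})$ on $Q_z$. So the series converges, and $T_z$ is bounded on $Q_z$ by a constant.

Let $W$ be assigned to $z$, and let $j=j(W)$. Then
$$f-T_z=(S_if-\mathsf T_z^KS_if)+\sum_{i<l\le j}(f_l-\mathsf T_z^kf_l)+(f-S_jf)-\sum_{l>j}\mathsf T_z^kf_l.$$
By (2.5), the points of $W$ are within $23\cdot2^{-j}$ of $z$, and $W\subset50I_l(z)$ for $l\le j$. Taylor's formula and (3.2) bound the four kinds of terms on $W$ by constant multiples of
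$$2^{-i\kappa-(j-i)(K+1)}e_{I_i(z)},\quad2^{-l\kappa-(j-l)(k+1)}e_{I_l(z)},\quad2^{-j\kappa}e_{I_j(z)},\quad2^{-l\kappa+(l-j)k}e_{I_l(z)}.$$
Their sum is $O(2^{-j\kappa}e_W^*)$. By Lemma 2.3 and (3.3),
$$\|f-T_{z_W}\|_{L_2(W,\mu)}\lesssim w(W)e_W^*,\qquad\|e^*\|_{\ell_p}\lesssim1. \tag{4.6}$$

If $p\ge2$, take $\Lambda=\{V_z\}$ and $g=T_z$ on $V_z$. By Hölder's inequality, Lemma 2.3, (4.4) and (4.5),
$$\|f-g\|^2\lesssim\|(w(W))_W\|_{\ell_r}^2\lesssim N^{2/r}\eta^2=N/m.$$
For $p=2$ we have $r=\infty$, and (4.4) is not needed. This settles $p\ge2$.

**3. Selecting Whitney cubes when $p<2$.** Let $L_W:=(\tau/v(W))^r\in[1,\infty]$ and $\mathcal W':=\{W\in\mathcal W:L_W\le N\}$.

Outside $\mathcal W'$ we have $w(W)^2\lesssim\eta^2N^{-2/r}=N/m$. Since $\|e^*\|_{\ell_2}\lesssim1$, these cubes contribute $O(N/m)$ to the squared error in (4.6).

If $L_W\le L\le N$, then (4.1) shows that $w(W)$ or $\ell(W)^\kappa\sqrt\delta$ is at least $\eta L^{-1/r}$. By (4.3), Lemma 2.3 and a volume count, the number of such cubes is
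$$\lesssim Ne^L+(m\delta)^{d/(2\kappa)}L^{d/(r\kappa)}\lesssim Ne^L.$$
Consequently,
$$\sum_{W\in\mathcal W'}e^{-2L_W}\lesssim N. \tag{4.7}$$

*Select* $W\in\mathcal W'$ if $m\,w(W)^2(e_W^*)^2\ge L_W$. Since $r(1-p/2)=p$, we have $w(W)^pL_W^{1-p/2}\lesssim\eta^p$. Hence
$$\sum_{W\in\mathcal W'}\min\{L_W,m\,w(W)^2(e_W^*)^2\}\le m^{p/2}\sum_{W\in\mathcal W'}w(W)^pL_W^{1-p/2}(e_W^*)^p\lesssim N. \tag{4.8}$$
The unselected cubes therefore contribute $O(N/m)$ to the squared error, and the selected ones satisfy $\sum L_W\lesssim N$.

**4. Isolating and refining the selected cubes.** Put
$$n_z:=1+\sum_{W\in\mathcal W',\ z_W=z}e^{-2L_W}.$$
By (4.5) and (4.7), $\sum_zn_z\lesssim N$. The cubes of $V_z$ are ranked by increasing $L_W$. A selected cube in block $b$ therefore satisfies $2^be^{-2L_W}\le n_z$. So
$$h_b:=2\max\{0,b-\log_2n_z\}$$
is $O(L_W)$ for such a cube.

We count the ancestors of the selected cubes in the tree of $V_z$.

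* The tails form a chain. Its relevant part has length $O(n_z+L_W)$, where $W$ is the selected cube of largest rank.
* In block $b$, at most $2^{b-h_b+1}$ nodes span more than $2^{h_b}$ ranks. These numbers sum to $O(n_z)$.
* Each selected $W$ has at most $h_b\lesssim L_W$ further ancestors.

Thus $O(N)$ splits isolate all selected cubes. On the other cells we keep the polynomials $T_z$.

Inside a selected $W$, mark the cubes $I\subset W$ with $j(I)<J$ and $\sqrt m\,w(I)e_I\ge1$. Subdivide the marked cubes and their ancestors within $W$, and use $P_I$ on each resulting cell $I$.

A cube $t$ levels below $W$ satisfies $w(I)\le2^{-t\kappa}w(W)\lesssim2^{-t\kappa}\eta$. The total number of subdivisions is therefore at most
$$\sum_W\sum_{I\subset W}\big(1+j(I)-j(W)\big)\big(\sqrt m\,w(I)e_I\big)^p\lesssim m^{p/2}\eta^p\|e\|_{\ell_p}^p\lesssim N.$$
The resulting cells of level less than $J$ are unmarked. By (3.5), their total squared error is
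$$\lesssim m^{-1}\sum_I\big(\sqrt m\,w(I)e_I\big)^p\lesssim N/m.$$
The cells of level $J$ contribute $O(2^{-2J\kappa})=O(m^{-2})$. All the polynomials used are bounded by a constant on their attached cubes. This settles $p<2$.

**5. Integer $\kappa$.** Start from the partition $\mathcal W$, which has $O(J\,\#Z)=O(N\log m)$ cells, and use $P_W$ on $W$. If $p\ge2$, repeat the last estimate of step 2 with (3.5) in place of (4.6). If $p<2$, apply the dyadic refinement of step 4 in every $W$. □

### 4.3 The case $s<d/p$

Here $f$ may vary by a constant amount on arbitrarily small scales. We let $f$ itself decide which cubes are heavy.

**Proposition 4.3.** *Let $\kappa<0$, $f\in\mathcal U$ and $N:=m\mathcal R_m(\mu)$. There is a family $\mathcal Q\subset\mathcal D$ that covers $X$, with $\#\mathcal Q\lesssim N$, and has the following property. If $g(x):=P_Q(x)$ for the smallest $Q\in\mathcal Q$ containing $x$, then $\|f-g\|^2\lesssim N/m$.*

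*Proof.* Call $I$ heavy if $\|f-P_I\|^2_{L_2(I,\mu)}\ge1/m$. Since $f$ is continuous, $\|f-P_I\|_{L_\infty(I)}\to0$ uniformly over $I\in\mathcal D$ as $j(I)\to\infty$. We can thus take $J$ beyond the levels of all heavy cubes and apply the construction of §2.2. Lemma 3.2, applied to the kept cubes with $T_I=P_I$, gives $\#Z\lesssim N$.

For each $W\in\mathcal W$, take the cube of level $i(z_W)$ that contains $W$. Let $\mathcal Q_0$ be the set of these cubes. By (2.5), each $z$ produces a bounded number of them, so $\#\mathcal Q_0\lesssim N$. None of them lies strictly inside a Whitney cube.

Let $Q$ be the smallest member of $\mathcal Q_0$ containing $W$, and put $T_W:=P_Q$. This polynomial is bounded by a constant on $3W\subset3Q$. Write $i=j(Q)$ and $j=j(W)$, so that $i(z_W)\le i\le j$. Then
$$S_jf-T_W=(S_if-P_Q)+\sum_{i<l\le j}f_l.$$
We have $3W\subset50I_l(z_W)$ for $l\le j$, and $c_Q\in50I_i(z_W)$. Thus (3.2) gives
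$$\ell(W)^{-\kappa}[S_jf-T_W]_W\lesssim\sum_{l=i}^j2^{-(j-l)|\kappa|}e_{I_l(z_W)}\le e_W^*,$$
where $\varepsilon=|\kappa|$ in (2.6). By Lemma 2.3, we can apply Lemma 3.2 to each separated part of $\mathcal W$. This yields
$$\sum_{W\in\mathcal W}\min\{m^{-1},\|f-T_W\|^2_{L_2(W,\mu)}\}\lesssim N/m. \tag{4.9}$$

Form $\mathcal Q$ by adding to $\mathcal Q_0$ the $O(N)$ cubes $W$ for which this minimum equals $1/m$. These cubes are not heavy, so $P_W$ has squared error below $1/m$ on each. On every other Whitney cube, $g=T_W$. Hence (4.9) bounds $\|f-g\|^2$. □

*Proof of Theorem 2.4 for $\kappa<0$.* Consider the sets $Q\setminus Q'$, where $Q$ is a dyadic cube and $Q'$ is a dyadic cube, a point or empty. Their VC dimension is bounded in terms of $d$. By the $\varepsilon$-net theorem [15], with probability at least $1-m^{-\beta-1}$, every such set that misses $\Xi$ has $\mu$-measure $O(\log m/m)$. In particular,
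$$\mu(Q\setminus\langle Q\rangle)\lesssim\frac{\log m}m,\qquad Q\in\mathcal D. \tag{4.10}$$

In the definition of $g$, replace every $Q\in\mathcal Q$ by $\langle Q\rangle$. If several cubes give the same node, keep the polynomial of the smallest. This changes $g$ only on the sets $Q\setminus\langle Q\rangle$.

Mark these nodes, the root, and their pairwise smallest common ancestors. There are $O(N)$ marked nodes. Working downwards, replace each marked node that is not a point by its children. If an unmarked child contains marked nodes, it contains a largest one; replace that child by this node and the complementary ring.

We obtain a member $\Lambda$ of the second family with $O(N)$ cells. On each cell, the modified $g$ is a single polynomial, bounded by a constant on the attached cube. The uncovered part of $X$ consists of $O(N)$ sets of the form in (4.10).

For a constant $B$, the class $\mathcal S(\Lambda,B)$ therefore approximates $f$ with squared error $O(N\log m/m)$. Its penalty has the same order. Lemma 4.1 completes the proof. □

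## 5 Examples and final remarks

*Proof of Corollary 2.2.* (a) Here $\Phi_m=\sup_{\mathcal A}\sum_{I\in\mathcal A}\min\{1/m,\ell(I)^{2s}\mu(I)\}$. Given a set $Z$ of $n$ points, at most $n$ triples in a separated family meet $Z$. On every other cube of the family, $\operatorname{dist}(x,Z)\ge\ell(I)$. So $\Phi_m$ is at most the expression in (a).

Conversely, apply §2.2 with $J=\lceil s^{-1}\log_2m\rceil$, calling $I$ heavy if $w(I)^2\ge1/m$. Then $\#Z\lesssim m\Phi_m$. By (2.4) and Lemma 2.3,
$$\int\operatorname{dist}(x,Z)^{2s}d\mu\lesssim\sum_Ww(W)^2\lesssim\Phi_m.$$

(b) The volumes of disjoint cubes sum to at most one, and so do their masses. Hence $w_n\le n^{-1/2-\kappa/d}$, which forces $\alpha>1/2$. Put $N=m^{1/(2\alpha+2/p)}$. Taking $k=n=\lceil N\rceil$ in (2.2), or $\lceil N\rceil$ equal coefficients in (2.3), gives $\Phi_m\gtrsim N/m$.

For $p>2$, Hölder's inequality gives
$$\Phi_m\lesssim N/m+\Big(\sum_{n>N}w_n^r\Big)^{2/r}\lesssim N/m.$$
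For $p\le2$, put $k'=k\log(en/k)$. The second term in (2.2) is $O((k')^{1-2/p-2\alpha})$, so the minimum is again $O(N/m)$.

(c) For $t<1$, the maximal cubes with $w(I)<t$ form a finite partition. Their weights are of order $t$ and satisfy $\sum w(I)^{2q}=1$. Their number is therefore of order $t^{-2q}$, and it exceeds the number of cubes of weight at least $t$. Each of them has a grandchild of comparable weight whose triple lies inside it. These grandchildren are separated, so $w_n\asymp n^{-1/(2q)}$. □

**Remark 5.1.** Theorem 2.1 and the first bound of Theorem 2.4 extend to Sobolev balls of integer order $s\le K$ in two cases. In both, the lower estimate is unchanged, since it uses only disjoint smooth bumps.

* For $W^s(L_p)$ with $2\le p<\infty$ and positive noninteger $\kappa$, use the embedding into $B^s_p(L_p)$.
* For $W^s(L_\infty)$, which includes Lipschitz functions, let $T_z$ be the Taylor polynomial of $f$ of degree $s-1$ at $z$. Then (4.6) holds with $e_W^*=1$.

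**Remark 5.2.** Proposition 4.2 fails for ordinary dyadic partitions. Let $d=1$ and $p=\infty$. Take a power of two $n\asymp m^{1/(4s+2)}$ and put $h=(Hn/m)^{1/(2s)}$, with $H$ fixed and $m$ large. Let $\mu$ be uniform on the $n$ clusters
$$\{i/n+lh:\ 0\le l\le K+1\},\qquad0\le i<n.$$
Since $\mu$ has $O(n)$ atoms, $\mathcal R_m(\mu)\lesssim n/m$.

Some $f\in\mathcal U$ equals $ch^s$ at the first point of every cluster and zero at the others. On an uncut cluster, any polynomial of degree $K$ errs by at least $c'h^s$ at some point. To achieve squared error below $c''Hn/m$, a partition must therefore cut half of the clusters. Each cut takes $\gtrsim\log(1/(nh))\gtrsim\log m$ dyadic subdivisions. Since $H$ is arbitrary, approximation within any prescribed multiple of $\mathcal R_m$ can require $\gtrsim m\mathcal R_m\log m$ dyadic cells.

We have not treated the critical case $s=d/p$. For negative or integer $\kappa$, we have not determined $\mathcal R_m(\mu)$ up to constants, and we do not know whether the factor $\log m$ in Theorem 2.4 can be removed. Unlike the thresholding scheme of [5], our algorithm is not designed for on-line updating.
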